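# A short proof of the Euclidean-norm error bounds for SYMMLQ and CG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Ax=b$ be consistent with $A$ symmetric positive semidefinite, and let a positive number below the smallest nonzero eigenvalue of $A$ be given. Estrin, Orban, and Saunders (2019) proved that, in exact arithmetic, the CG error is at most the SYMMLQ error, and that both have upper bounds computable in constant time per iteration. Their proof combines the error theory of Gauss–Radau quadrature with a sign property of the CG search directions. We replace both ingredients by one elementary lemma, applied in two inner products. The proof is self-contained, has the same hypotheses, and gives slightly stronger inequalities.

**Key words.** CG, SYMMLQ, Lanczos process, error bounds, residual polynomial

**AMS subject classifications.** 65F10, 65F50

## 1. Introduction

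Suppose that CG (Hestenes and Stiefel, 1952) and SYMMLQ (Paige and Saunders, 1975) are applied in exact arithmetic, starting from zero, to a consistent system $Ax=b$ with $A\in\mathbb R^{n\times n}$ symmetric positive semidefinite. Their iterates $x_k^C$ and $x_k^L$ belong to $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$ and approximate the minimum-length solution $x_\star$.

The main results of Estrin, Orban, and Saunders (2019), namely their Theorem 6 and bounds (11)–(12) and (20), are

$$
\|x_k^L\|\le\|x_k^C\|,\qquad
\|x_\star-x_k^C\|\le\|x_\star-x_k^L\|\le|\widetilde\zeta_k|,\qquad
\|x_\star-x_k^C\|^2\le\widetilde\zeta_k^2-\bar\zeta_k^2. \tag{1}
$$

The scalar $\bar\zeta_k$ is produced by SYMMLQ. The scalar $\widetilde\zeta_k$ costs a few more operations and requires a positive number $\mu$ below the smallest nonzero eigenvalue of $A$.

We deduce (1) from one fact: a Galerkin iterate has a nonnegative inner product with its own error. In the Euclidean inner product this is classical, and it compares CG with SYMMLQ. Our observation is that the same fact, in the inner product defined by $A-\mu I$, gives the upper bound that was previously obtained from quadrature.

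Section 2 defines the iterates and the two scalars. Section 3 proves (1). Section 4 gives two refinements, including the delayed bound of Estrin et al. Section 5 compares the argument with earlier ones.

### 1.1. Notation

The norm $\|\cdot\|$ is Euclidean, $e_j$ is the $j$th coordinate vector, and $z^*$ is the conjugate transpose of $z$. The following assumptions hold throughout:

- $A$ is symmetric positive semidefinite and $0\ne b\in\operatorname{range}(A)$.
- $\mu>0$ is less than every nonzero eigenvalue of $A$. (Estrin et al. call it $\lambda_{\rm est}$.)
- Arithmetic is exact and $2\le k\le\ell$, where $\ell$ is the first index with $\mathcal K_{\ell+1}=\mathcal K_\ell$.

Because $x_\star$ and all Krylov subspaces lie in $\operatorname{range}(A)$, we work in that space. There, $A$ and $A-\mu I$ are positive definite.

## 2. Overview of the iterates

The Lanczos (1950) process builds nested orthonormal bases $V_k$ of the spaces $\mathcal K_k$, with $b=\beta_1V_ke_1$. The matrix $T_k=V_k^TAV_k$ is tridiagonal, with diagonal entries $\alpha_1,\dots,\alpha_k$ and off-diagonal entries $\beta_2,\dots,\beta_k$. Its eigenvalues exceed $\mu$. If $\underline T_{k-1}$ denotes its first $k-1$ columns, then

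$$
AV_{k-1}=V_k\underline T_{k-1}. \tag{2}
$$

The CG iterate is $x_k^C=V_ky_k^C$, where $T_ky_k^C=\beta_1e_1$. Thus $b-Ax_k^C\perp\mathcal K_k$, and $x_\ell^C=x_\star$. The SYMMLQ iterate is $x_k^L=V_ky_k^L$, where $y_k^L$ is the shortest solution of

$$
\underline T_{k-1}^Ty=\beta_1e_1. \tag{3}
$$

### 2.1. The Radau point

Following Golub (1973), let $\widetilde T_k$ be $T_k$ with its last diagonal entry replaced by

$$
\omega_k=\mu+\beta_k^2\,e_{k-1}^T(T_{k-1}-\mu I)^{-1}e_{k-1}.
$$

This is the unique value for which the positive definite block $T_{k-1}-\mu I$ has zero Schur complement in $\widetilde T_k-\mu I$. Hence $\lambda_{\min}(\widetilde T_k)=\mu$, and the last column of $\widetilde T_k-\mu I$ is a combination of the others. Define the *Radau point* by

$$
x_k^R=V_ky_k^R,\qquad \widetilde T_ky_k^R=\beta_1e_1.
$$

It is used only in the proof and need not be computed.

### 2.2. Relations among the iterates

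SYMMLQ computes a factorization $\underline T_{k-1}^TQ_k^T=[L_{k-1}\ \ 0]$, with $Q_k$ orthogonal and $L_{k-1}$ nonsingular and lower triangular. Since $\underline T_{k-1}^T$ forms the first $k-1$ rows of both $T_k$ and $\widetilde T_k$, the systems

$$
(T_kQ_k^T)\,\bar z_k=\beta_1e_1,\qquad(\widetilde T_kQ_k^T)\,\widetilde z_k=\beta_1e_1 \tag{4}
$$

are lower triangular. The scalars $\bar\zeta_k$ and $\widetilde\zeta_k$ in (1) are defined as the last entries of $\bar z_k$ and $\widetilde z_k$. Formula (10) of Estrin et al. is the last step of forward substitution in the second system.

**Lemma 1.** *Let $x$ and $x'$ be any of $x_\star,x_k^L,x_k^C,x_k^R$, and let $\bar w_k$ be the unit vector $V_kQ_k^Te_k$. Then*

1. *$b-Ax\perp\mathcal K_{k-1}$ and $x_k^L\perp x-x'$;*
2. *$x_k^C=x_k^L+\bar\zeta_k\bar w_k$ and $x_k^R=x_k^L+\widetilde\zeta_k\bar w_k$.*

*Proof.* The vectors $y_k^L,y_k^C,y_k^R$ all solve (3), which by (2) says $V_{k-1}^T(b-AV_ky)=0$. The residual of $x_\star$ is zero. This proves the first assertion, and subtraction gives $x-x'\perp A\mathcal K_{k-1}$. The shortest solution of (3) lies in $\operatorname{range}(\underline T_{k-1})$, so $x_k^L\in A\mathcal K_{k-1}$ by (2). Part 1 follows.

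Equation (3) fixes the first $k-1$ entries of $Q_ky$ and leaves the last one free. That entry is $0$ for the shortest solution. By (4), it is $\bar\zeta_k$ for $y_k^C$ and $\widetilde\zeta_k$ for $y_k^R$. This gives part 2. ∎

## 3. Upper bounds on the error

### 3.1. The angle between an iterate and its error

**Lemma 2.** *Let $M=I$ or $M=A-\mu I$. If $x\in\mathcal K_m$ and its residual $r=b-Ax$ satisfies $Mr\perp\mathcal K_m$, then*

$$
x^TM(x_\star-x)\ge0.
$$

*Proof.* Both $M$ and $MA=AM$ are symmetric positive definite. We may assume $r\ne0$, since otherwise $x=x_\star$. Write $x=p(A)b$ with $p$ a real polynomial of degree less than $m$. Then $r=q(A)b$, where $q(\xi)=1-\xi p(\xi)$.

Let $\tau\in\mathbb C$ be a root of $q$. Factoring it out gives $r=(A-\tau I)z$, where $z\ne0$ has real and imaginary parts in $\mathcal K_m$. From $z^*Mr=0$ we obtain $\tau=z^*MAz/z^*Mz>0$. Therefore $q(\xi)=\prod_j(1-\xi/\tau_j)$ with all $\tau_j>0$, and

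$$
\sigma:=p(0)=-q'(0)=\sum_j1/\tau_j\ge0.
$$

The polynomial $p-\sigma q$ vanishes at zero and has degree at most $m$. Hence

$$
x=\sigma r+Aw\quad\text{for some }w\in\mathcal K_m. \tag{5}
$$

Since $A(x_\star-x)=r$ and $w^TMr=0$, we conclude that

$$
x^TM(x_\star-x)=\sigma\,(x_\star-x)^TAM(x_\star-x)\ge0.\qquad∎
$$

### 3.2. The SYMMLQ error

**Theorem 3.** *Under the assumptions of subsection 1.1,*

$$
\|x_\star-x_k^L\|^2+\|x_k^R-x_\star\|^2\le\widetilde\zeta_k^2. \tag{6}
$$

*In particular, $\|x_\star-x_k^L\|\le|\widetilde\zeta_k|$.*

*Proof.* Let $M=A-\mu I$. By (2), the first $k-1$ columns of $V_k(\widetilde T_k-\mu I)$ are those of $MV_{k-1}$. By the choice of $\omega_k$, the last column is a combination of them. Thus

$$
b-\mu x_k^R=V_k(\widetilde T_k-\mu I)y_k^R=Mu\quad\text{for some }u\in\mathcal K_{k-1}.
$$

Subtracting this from $b-\mu x_\star=Mx_\star$ gives

$$
M(x_\star-u)=\mu\,(x_k^R-x_\star). \tag{7}
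$$

Multiplying by $A$ gives $M(b-Au)=\mu(Ax_k^R-b)$, which is orthogonal to $\mathcal K_{k-1}$ by Lemma 1. So Lemma 2 applies to $u$ with $m=k-1$, and (7) yields

$$
\mu\,x_\star^T(x_k^R-x_\star)=(x_\star-u)^TM(x_\star-u)+u^TM(x_\star-u)\ge0.
$$

Because $x_k^L\perp x_k^R-x_\star$, it follows that

$$
(x_\star-x_k^L)^T(x_k^R-x_\star)\ge0. \tag{8}
$$

The two vectors in (8) add up to $\widetilde\zeta_k\bar w_k$. Expanding the squared norm of their sum gives (6). ∎

### 3.3. The CG error

**Theorem 4.** *Under the assumptions of subsection 1.1, $\theta_k:=(x_k^C)^T(x_\star-x_k^C)$ is nonnegative, and*

$$
\|x_k^C\|^2=\|x_k^L\|^2+\bar\zeta_k^2,\qquad
\|x_\star-x_k^L\|^2=\|x_\star-x_k^C\|^2+\bar\zeta_k^2+2\theta_k. \tag{9}
$$

*Consequently, all the inequalities in (1) hold.*

*Proof.* Lemma 2 with $M=I$ and $m=k$ gives $\theta_k\ge0$. By Lemma 1, $x_k^C-x_k^L$ has length $|\bar\zeta_k|$ and is orthogonal to $x_k^L$, which proves the first identity. Also $x_k^L\perp x_\star-x_k^C$, so

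$$
(x_k^C-x_k^L)^T(x_\star-x_k^C)=\theta_k\ge0. \tag{10}
$$

The two vectors in (10) add up to $x_\star-x_k^L$, which proves the second identity. Now (9) and Theorem 3 give (1). ∎

## 4. Two refinements

The proof of (1) is complete. Estrin et al. (2019, eq. (21)) also tighten the CG bound by looking $d$ iterations ahead. That result follows from (5).

**Corollary 5.** *Under the assumptions of subsection 1.1, let $\theta_k^{(d)}=(x_k^C)^T(x_{k+d}^C-x_k^C)$ for $0\le d\le\ell-k$. Then $0=\theta_k^{(0)}\le\dots\le\theta_k^{(\ell-k)}=\theta_k$, and*

$$
\|x_\star-x_k^C\|^2\le\widetilde\zeta_k^2-\bar\zeta_k^2-2\theta_k^{(d)}.
$$

*Proof.* Write $r_j=b-Ax_j^C$. If $r_k=0$, all later iterates equal $x_\star$ and every $\theta_k^{(d)}$ is zero. Otherwise, let $k\le j<\ell$ and $s=x_{j+1}^C-x_j^C$. Then $As=r_j-r_{j+1}\perp\mathcal K_j$ and $s\perp r_{j+1}$. Using (5) for $x=x_k^C$, we find

$$
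s^Tx_k^C=\sigma\,s^Tr_k=\sigma\,s^T\bigl(r_{j+1}+As+A(x_j^C-x_k^C)\bigr)=\sigma\,s^TAs\ge0.
$$

This proves the monotonicity. The bound follows from (6) and (9). ∎

Inequality (8) says that $x_\star$ lies in the ball whose diameter is the segment from $x_k^L$ to $x_k^R$. This gives a CG bound that uses the same two scalars as (1) and is never larger.

**Corollary 6.** *Under the assumptions of subsection 1.1, let $a=|\bar\zeta_k|$ and $c=|\widetilde\zeta_k|$. Then*

$$
\|x_\star-x_k^C\|^2\le(c-a)\max\{a,\,c-a\}\le c^2-a^2.
$$

*Proof.* Put $g=x_\star-x_k^L$ and $t=|\bar w_k^Tg|$. By (10), $\bar\zeta_k\bar w_k^Tg\ge a^2$, so $\bar\zeta_k\bar w_k^Tg=at$ and $t\ge a$. By (8), $t^2\le\|g\|^2\le ct$, so $t\le c$. Therefore

$$
\|x_\star-x_k^C\|^2=\|g\|^2-2at+a^2\le(c-2a)t+a^2.
$$

The right side is affine in $t\in[a,c]$, with endpoint values $a(c-a)$ and $(c-a)^2$. Neither exceeds $(c-a)(c+a)$. ∎

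## 5. Previous proofs

Estrin et al. (2019) rely on three earlier results, listed in Table 1. The most substantial is the Gauss–Radau bound of Golub and Meurant (1994). Its proof writes $b^Tf(A)b$ as an integral, constructs the Radau rule, and establishes its degree of exactness. It then determines the sign of the remainder from a derivative of $f$ and identifies the rule with $\beta_1^2e_1^Tf(\widetilde T_k)e_1$.

Here, identity (7) replaces those steps. It reduces the upper bound to the lemma that the comparison with CG needs in any case. The proof of (1) uses no integral, remainder formula, search direction, or induction over iterations.

**Table 1.** *Ingredients of the two proofs of (1).*

| Step | Estrin et al. (2019) | This paper |
|---|---|---|
| Upper bound on the SYMMLQ error | Gauss–Radau theorem (Golub and Meurant, 1994) | Identity (7) and Lemma 2 with $M=A-\mu I$ |
| $\theta_k\ge0$ | Signs of inner products of CG directions (Hestenes and Stiefel, 1952, Theorem 5:3), then a double sum | Lemma 2 with $M=I$ |
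| Passage to error norms | Orthogonal SYMMLQ updates (Paige and Saunders, 1975) | Lemma 1 |

Several of our ingredients are known, although we have proved them above.

- The statements about CG and SYMMLQ in Lemma 1 are due to Paige and Saunders (1975). The identities (9) appear in Estrin et al. (2019).
- The case $M=I$ of Lemma 2 goes back to Hestenes and Stiefel (1952). Positivity of the roots of $q$ is the usual property of Ritz values. The quantity $-q'(0)$ is a standard tool in the regularization theory of CG (Hanke, 1995).
- The weight $A-\mu I$ reflects the classical fact that the free Radau nodes are Gauss nodes for the measure multiplied by $\xi-\mu$ (Gautschi, 2004).
- Frommer, Lund, Schweitzer, and Szyld (2017) study iterates defined by a Radau-modified Lanczos matrix. They prescribe a node above the spectrum and also use a nonstandard inner product.

The closest later work is that of Hallman (2020). He confines the solution to an ellipsoid and derives Euclidean-norm bounds for LSQR that are sharp for the information used, together with analogous bounds for CG. The idea of enclosing $x_\star$ in such a region therefore precedes Corollary 6, and we do not claim to improve his bounds. Algebraic treatments of Gauss–Radau bounds for other quantities are given by Meurant and Tichý (2025), for the $A$-norm error in block CG, and by Zimmerling, Druskin, and Simoncini (2024), for resolvents by means of continued fractions.

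## 6. Concluding remarks

For consistent positive semidefinite systems in exact arithmetic, the bounds (1) come from the two angle conditions (8) and (10), and both conditions come from Lemma 2. The scalars are those of Estrin et al. (2019), so their Algorithm 1 evaluates the bounds without change in $O(1)$ extra work per iteration.

We neither use nor reprove the quadrature theorem for general $f$ that they quote from Golub and Meurant. The one case they need is $\|x_\star\|^2\le\beta_1^2e_1^T\widetilde T_k^{-2}e_1=\|x_k^R\|^2$. It follows by the Cauchy–Schwarz inequality from $\|x_\star\|^2\le x_\star^Tx_k^R$, which was established in the proof of Theorem 3.
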